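\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,xspace}

\newcommand{\MIN}{\textnormal{MIN}\xspace}
\newcommand{\LEX}{\textnormal{\textsc{MINthen\-MAX}}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wk}{\preccurlyeq}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ax}[thm]{Axiom}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Characterizing the \LEX Decision Model\\
Using a Chain of Four Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \LEX decision model ranks actions by their worst outcome and breaks ties
by their best outcome. Nehama proved that, among complete and transitive
preferences on finite state spaces, it is the unique finest refinement of
Wald's MiniMax principle that satisfies monotonicity, state symmetry, and
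independence of irrelevant information. His proof passes through a
representation theorem of the kind proved by Milnor and by Arrow and Hurwicz.

We give a shorter, self-contained proof from the same assumptions. It keeps two
devices of the classical argument but needs no representation theorem: the two
actions in question are joined directly by a chain of four comparisons. We also
show that, with three or more states, four is the least possible length in the
worst case, among chains whose links are dominance or a permutation of states
followed by duplication of states.
\end{abstract}

\noindent\textbf{\underline{Keywords}}: Complete ignorance, Wald's MiniMax
principle, \LEX decision model, Arrow--Hurwicz theorem

\section{Introduction}

A decision maker (DM) may know which outcomes each action can lead to, and yet
have no grounds for attaching probabilities to them. Wald's
principle~\cite{Wald}, denoted \MIN, tells such a DM to compare actions by their
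worst outcomes. Nehama~\cite{Nehama} observed that \MIN leaves too many ties
when the players of a game face this kind of ambiguity about each other's
types, and he proposed to break the ties by the best outcome. His main
theorem~\cite[Thm.~10]{Nehama} says that the resulting model, \LEX, breaks every
tie that can be broken without violating one of three axioms.\footnote{The only
other statement labeled a theorem in~\cite{Nehama} is the existence of a mixed
equilibrium under \MIN in finite games. It is independent of the
characterization. Appendix~\ref{app:NE} records a short derivation of it from
Nash's theorem, following Gopalkrishnan and Varma~\cite{GV}.}

In this work we simplify the proof of this theorem. Section~\ref{sec:model}
contains the definitions, and Section~\ref{sec:ax} contains the axioms, the
theorem, and its entire proof, which relies on no outside result.
Section~\ref{sec:length}, which the proof does not need, shows that the chain
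of comparisons we use cannot be shortened.

\subsubsection*{Reduction to the worst and best outcomes}

It has been known since the work of Milnor~\cite{Milnor} and of Arrow and
Hurwicz~\cite{AH} that dominance, symmetry, and invariance under duplication of
states force a DM to ignore all outcomes except the worst and the best (see
also Maskin~\cite{Maskin}).\footnote{Each of these works has its own framework
and its own versions of the axioms. As a ranking of sets of outcomes, \LEX is
the min-max rule, which was studied under different axioms by Bossert,
Pattanaik, and Xu~\cite{BPX} and by Arlegi~\cite{Arlegi}.} The shortest argument
for this that we know goes back to Milnor. In our paraphrase, it sorts an action
whose extreme outcomes are $m$ and $M$, and encloses it between
$(m,\dots,m,M)$ and $(m,M,\dots,M)$. It then reverses one of these bounds and
merges states, which reduces the pair to the symmetric pair $(m,M)$, $(M,m)$.
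So the two bounds are equivalent, and the action is equivalent to both.
Nehama~\cite[Lemma~11 and App.~C]{Nehama} argues similarly, merging first to
three states and then to two.

On this route the characterization of \LEX needs a second stage. Both actions
are replaced by equivalent representatives, and the representatives are
compared by another appeal to monotonicity.

\subsubsection*{A direct comparison}

To prove that $b$ is at least as good as $a$, it is enough to bound $a$ from
above and $b$ from below. Suppose that $\min a\le\min b$ and
$\max a\le\max b$, and take one extreme from each action: $m=\min a$ and
$M=\max b$. Instead of sorting the two actions in the same direction, we use
one swap $\tau$ to place the \emph{best} outcome of $b$ in the \emph{worst}
state of $a$. Writing that state first, we get
\[
a\;\wk\;(m,M,\dots,M)\;\wk\;(M,m,\dots,m)\;\wk\;b\circ\tau\;\wk\;b .
\]
The two-valued bounds and the passage to two states are the classical devices
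described above. Our contribution is the arrangement, which removes the
sorting, the invariance under arbitrary permutations, the representation
theorem, and the second stage. The table counts the appeals to each axiom,
where a rearrangement or a block of duplications counts once.
\begin{center}
\small
\begin{tabular}{l|ccc|c}
 & Monotonicity & Symmetry & Independence & Second stage\\
\hline
Nehama's lemma & 2 & 3 & 2 & needed\\
Classical argument, as above & 2 & 3 & 1 & needed\\
This work & 2 & 2 & 1 & not needed
\end{tabular}
\end{center}
Thus the whole comparison takes fewer steps than the first stage of either
earlier route. The conclusion of that stage follows as a special case
(Cor.~\ref{cor:AH}).

\section{Model}\label{sec:model}

We use the framework of~\cite[Sec.~3]{Nehama}. A \emph{state space} is a
non-empty finite set $\Omega$, and an \emph{action} on it is a function
$a\colon\Omega\to\R$.\footnote{Section~\ref{sec:ax} uses only the order of
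$\R$, so it holds verbatim for any totally ordered set of outcomes.} We write
$a\le b$ if $a(\omega)\le b(\omega)$ in every state $\omega$. Since one of the
axioms relates different state spaces, a \emph{preference} consists of a
complete and transitive relation $\wk$ on the actions of each state space. We
read $a\wk b$ as ``$b$ is at least as good as $a$,'' and write $\prec$ for
strict preference and $\sim$ for indifference.

\begin{defn}[\MIN and \LEX]
Under \MIN, $b$ is at least as good as $a$ when $\min a\le\min b$. Under \LEX,
$b$ is at least as good as $a$ when
\[
\min a<\min b,\qquad\text{or}\qquad
\min a=\min b\ \text{ and }\ \max a\le\max b .
\]
\end{defn}

\begin{defn}[Refinement]
A preference $\wk'$ \emph{refines} a preference $\wk$ if $a\prec b$ always
implies $a\prec' b$. By completeness, this is the same as requiring that
$a\wk' b$ always implies $a\wk b$.
\end{defn}

\section{Axiomatization of \LEX}\label{sec:ax}

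Nehama's three axioms require that improving outcomes does no harm, that the
names of the states play no role, and that a weak comparison survives the
duplication of a state.

\begin{ax}[Monotonicity]\label{ax:mon}
If $a\le b$, then $a\wk b$.
\end{ax}

\begin{ax}[State symmetry]\label{ax:sym}
If $a\wk b$, then $a\circ\psi\wk b\circ\psi$ for every bijection
$\psi\colon\Omega\to\Omega$.\footnote{The version with $\prec$ in place of
$\wk$ is equivalent: take the contrapositive and replace $\psi$ by
$\psi^{-1}$.}
\end{ax}

\begin{ax}[Independence of irrelevant information]\label{ax:ind}
Let $a\wk b$ on $\Omega$, let $\omega\in\Omega$, and let
$\omega'\notin\Omega$. Extend $a$ and $b$ to actions $a'$ and $b'$ on
$\Omega\cup\{\omega'\}$ by $a'(\omega')=a(\omega)$ and
$b'(\omega')=b(\omega)$. Then $a'\wk b'$.
\end{ax}

\begin{thm}[Nehama]\label{thm:main}
\LEX is the only preference with the following two properties.
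\begin{itemize}
\item It satisfies Axioms~\ref{ax:mon}--\ref{ax:ind} and refines \MIN.
\item It refines every preference that satisfies
Axioms~\ref{ax:mon}--\ref{ax:ind} and refines \MIN.\footnote{This is the meaning
of ``finest'' in both the introduction and the proof in~\cite{Nehama}. The
competing preference has to refine \MIN: ranking by the best outcome alone
satisfies the three axioms, and \LEX does not refine it.}
\end{itemize}
\end{thm}

We first prove the comparison announced in the introduction.

\begin{lem}\label{lem:chain}
Let $\wk$ satisfy Axioms~\ref{ax:mon}--\ref{ax:ind}, and let $a$ and $b$ be
actions on $\Omega$ with $\min a\le\min b$ and $\max a\le\max b$. Then
$a\wk b$.
\end{lem}

\begin{proof}
If $\tau$ swaps two states, then $c\sim c\circ\tau$ for every action $c$.
Indeed, completeness gives a weak comparison between the two in one direction,
and applying $\tau$ to both sides (Axiom~\ref{ax:sym}) gives the other
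direction.

For $|\Omega|=1$ the lemma is Axiom~\ref{ax:mon}, so let $|\Omega|\ge2$. Put
$m=\min a$ and $M=\max b$. All outcomes of both actions lie in $[m,M]$. Write
actions as vectors, listing first a state in which $a$ yields $m$. Let $\tau$
swap this state with one in which $b$ yields $M$ (if they coincide, $\tau$ is
the identity). Then
\begin{equation}\label{eq:chain}
a\;\wk\;(m,M,\dots,M)\;\wk\;(M,m,\dots,m)\;\wk\;b\circ\tau\;\wk\;b .
\end{equation}
The first and third comparisons are Axiom~\ref{ax:mon}, and the fourth is a
swap. For the second, start from the swap $(m,M)\wk(M,m)$ on the space of the
first two states, and add each remaining state as a copy of the second state
(Axiom~\ref{ax:ind}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\LEX orders actions lexicographically by the pair $(\min a,\max a)$, so it is a
preference and it refines \MIN. It satisfies the axioms, since raising outcomes
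lowers neither coordinate of the pair, and permuting or duplicating states
leaves the pair unchanged.

Let $\wk$ satisfy the axioms and refine \MIN, and let $b$ be at least as good
as $a$ under \LEX. If $\min a<\min b$, then $a\prec b$ because $\wk$ refines
\MIN. Otherwise, Lemma~\ref{lem:chain} gives $a\wk b$. Hence \LEX refines
$\wk$.

Finally, two preferences with both properties refine each other, and so they
are equal.
\end{proof}

Applying Lemma~\ref{lem:chain} in both directions recovers the result from
which the earlier proof starts~\cite[Lemma~11]{Nehama}.

\begin{cor}\label{cor:AH}
Under Axioms~\ref{ax:mon}--\ref{ax:ind}, the DM is indifferent between any two
actions on $\Omega$ that have the same worst outcome and the same best outcome.
\end{cor}

\section{The length of the chain}\label{sec:length}

In this section we show that~\eqref{eq:chain} cannot be shortened, even if
arbitrary permutations and arbitrary duplications are allowed in a single step.

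\begin{defn}[Links and chains]
An ordered pair $(c,d)$ of actions on $\Omega$ is
\begin{itemize}
\item a \emph{monotonicity link} if $c\le d$;
\item a \emph{symmetry link} if there is a non-empty set
$\Omega_0\subseteq\Omega$ such that the restrictions of $c$ and $d$ to
$\Omega_0$ are rearrangements of each other, and for every $\omega\in\Omega$
there is $\omega_0\in\Omega_0$ with $c(\omega)=c(\omega_0)$ and
$d(\omega)=d(\omega_0)$.
\end{itemize}
A \emph{chain} from $a$ to $b$ is a sequence $a=c_0,c_1,\dots,c_k=b$ of actions
on $\Omega$ in which every pair $(c_{j-1},c_j)$ is a link of a specified kind.
\end{defn}

The chain~\eqref{eq:chain} has two links of each kind. In the worst case
neither number can be reduced, even at the expense of the other.

\begin{prop}\label{prop:length}
Let $|\Omega|=n\ge3$, and consider the actions $a=(0,2,3,\dots,n)$ and
$b=(0,1,3,\dots,n)$, which differ only in the second state and have the same
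worst and best outcomes. Every chain from $a$ to $b$ has at least two
monotonicity links and at least two symmetry links.\footnote{The proof is in
Appendix~\ref{app:length}.}
\end{prop}

Allowing also the steps that follow from refining \MIN would not help. Such a
step strictly raises the worst outcome and no link lowers it, so it cannot
occur on the way from $a$ to $b$.

\section{Summary}

We derived the characterization of \LEX from two applications of monotonicity
and two swaps, one of them extended by duplicating a state. The proof is a
shortening of the classical method: it compares two actions directly, where
that method first finds a representative for each of them.
Proposition~\ref{prop:length} shows that no shorter chain of the links defined
above works for all pairs covered by Lemma~\ref{lem:chain}. It makes no claim
about arguments of other forms, such as those that split into cases using
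completeness.

\appendix

\section{Proof of Proposition~\ref{prop:length} (Four links are needed)}
\label{app:length}

\begin{proof}
Note that $b\le a$, that $a\ne b$, and that neither action has a repeated
outcome.

A chain with no symmetry link would give $a\le b$, which is false. Suppose that
a chain has exactly one symmetry link $(c,d)$. Then $d\le b\le a\le c$. On
$\Omega_0$ the outcomes of $c$ and $d$ have the same sum, so $c$ and $d$ agree
on $\Omega_0$, and hence on $\Omega$. This forces $a=b$, a contradiction.

Next, suppose that a chain has at most one monotonicity link. If one end of a
symmetry link has no repeated outcome, then $\Omega_0=\Omega$, and the other
end is a rearrangement of it. Moving inward from $a$ and from $b$, we see that
every symmetry link of the chain is a rearrangement, and so preserves the sum
of the outcomes. A monotonicity link does not lower this sum. Hence
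$\sum_\omega a(\omega)\le\sum_\omega b(\omega)$, again a contradiction.
\end{proof}

\section{Existence of an equilibrium under \MIN}\label{app:NE}

For completeness we also prove~\cite[Thm.~4]{Nehama}. The idea of giving each
player an opponent who chooses the state is taken from Gopalkrishnan and
Varma~\cite[Secs.~4.2 and~5]{GV}; we only merge their two reductions into one.
We use Nash's theorem~\cite{Nash}: every game with finitely many players, each
having a finite non-empty action set, has an equilibrium in mixed actions.

A \emph{game with ambiguity} has a finite set of players and a state space
$\Omega$. Player $i$ has a finite non-empty action set $\mathcal A^i$, a
utility $u^i\colon\Omega\times\prod_j\mathcal A^j\to\R$, extended to mixed
actions by expectation, and a partition $\mathcal T^i$ of $\Omega$ into
\emph{types}. Let $t^i(\omega)$ be the type of $i$ that contains $\omega$. A
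\emph{profile} $\sigma$ assigns a mixed action $\sigma_{i,t}$ to each player
$i$ and type $t\in\mathcal T^i$. Given $\sigma$, put
\[
U^i(x,\omega)=u^i\bigl(\omega,x,(\sigma_{j,t^j(\omega)})_{j\ne i}\bigr)
\]
for a mixed action $x$ of player $i$. The profile is an \emph{equilibrium under}
\MIN if each $\sigma_{i,t}$ maximizes $\min_{\omega\in t}U^i(x,\omega)$ over
$x$.

\begin{thm}[\cite{GV,Nehama}]
In each finite game with ambiguity, some profile of mixed actions is an
equilibrium under \MIN.
\end{thm}

\begin{proof}
Form a finite game with two agents for each pair $(i,t)$. The first chooses an
action $a_{i,t}\in\mathcal A^i$, and the second chooses a state $\omega\in t$.
The first receives $u^i\bigl(\omega,(a_{j,t^j(\omega)})_j\bigr)$, and the second
receives the negative of this amount. Take a Nash equilibrium, and let $\sigma$
be the profile played by the first agents. Fix $(i,t)$, and let $p$ be the
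mixed action of its second agent. For every mixed action $x$ of player $i$,
\[
\min_{\omega\in t}U^i(x,\omega)
\le\mathbb E_{\omega\sim p}\,U^i(x,\omega)
\le\mathbb E_{\omega\sim p}\,U^i(\sigma_{i,t},\omega)
=\min_{\omega\in t}U^i(\sigma_{i,t},\omega).
\]
The second inequality holds because the first agent best-responds, and the
equality holds because the second agent does.
\end{proof}

\end{document}
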